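# Shortest Path Tours with Congestion Two: A Quasi-Polynomial Algorithm for a Fixed Number of Subsets and Polynomially Bounded Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained shortest path tour problem asks for a shortest walk in a directed graph that visits $N$ node subsets in a given order and respects the arc capacities. Feasibility alone is **NP**-complete for $N=3$.

We prove that, for every fixed $N$, doubling the capacities is enough to match the optimal length. For nonnegative integer lengths bounded by $W$ on $n$ nodes, a deterministic algorithm running in time $2^{O(\log^4(nW))}$ returns a tour that is no longer than the best feasible tour and uses at most twice the capacity of each arc. For arbitrary nonnegative lengths, it comes within a factor $1+\varepsilon$ of the optimum in time quasi-polynomial in $n/\varepsilon$. The factor two cannot be lowered unless **NP** has quasi-polynomial algorithms.

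The same guarantees hold for the min-sum disjoint paths problem with a fixed number of pairs in any directed graph. This gives a minimum-length, quasi-polynomial counterpart of the half-integral routing theorem of Giannopoulou, Kawarabayashi, Kreutzer and Kwon.

**Keywords:** *Shortest path tours, Disjoint paths, Congestion, Directed grid theorem, Dynamic programming.*

## 1 Introduction

In the constrained shortest path tour problem ($\mathcal{CSPTP}$), a walk of minimum length must go from an origin to a destination through subsets $T_1,\dots,T_N$, in this order, without traversing any arc more often than its capacity allows. Ferone, Festa, Guerriero and Laganà [9] introduced the problem, proved it **NP**-complete, and solved it by Branch & Bound and GRASP (see also [8]). They proposed dynamic programming as the next step. In communication networks, the same model describes traffic that must pass through an ordered list of waypoints ([2]).

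Once a node of each subset is chosen, the $\mathcal{CSPTP}$ becomes a min-sum disjoint paths problem with $k=N-1$ pairs. Deciding whether two disjoint directed paths exist is **NP**-complete ([10]). Hence no approximation ratio is achievable in polynomial time, even for $N=3$, unless **P** = **NP**. Earlier work avoids this obstacle in three ways.

The first is to drop the directions. In undirected graphs the min-sum problem is polynomial for every fixed $k$, by a recent result of Zhao and Xiao [20] (see [5] for $k=2$). The second is to forbid detours. Deciding whether there are disjoint directed paths that are individually shortest is polynomial for fixed $k$ and positive lengths ([1], [6], [16]).

The third, which is closest to this paper, is to ignore the lengths and allow *congestion*, that is, several paths through one node. For fixed $k$, Kawarabayashi, Kobayashi and Kreutzer [12] find in polynomial time a routing of congestion four whenever disjoint paths exist. Giannopoulou, Kawarabayashi, Kreutzer and Kwon [11] improved four to two. These algorithms send the paths through a grid-like subgraph, which may be far longer than the optimal solution. Randomized rounding ([18]) controls the length, but its congestion bound $O(\log n/\log\log n)$ is, for fixed $k$, no better than the trivial bound $k$. We know of no earlier quasi-polynomial algorithm for general directed graphs that combines congestion independent of $k$ with even a constant-factor guarantee on the length.

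For fixed $k$ and $N$, this paper contributes:

- a decomposition of a set of disjoint paths into parts that are entered few times, in which every part that cannot be divided further is rerouted with congestion two at no extra length;
- a dynamic programming algorithm that matches the min-sum optimum with congestion two, in quasi-polynomial time for polynomially bounded integer lengths;
- the corresponding result for the $\mathcal{CSPTP}$, and a $(1+\varepsilon)$ version for arbitrary nonnegative lengths.

The main idea is to make the length of the optimal solution pay for the grid. If a region contains no grid that is light and cheaply accessible, linear programming duality gives a cut that the solution crosses few times.

Several tools are borrowed. The directed grid theorem ([13]) is used as a black box. The ball-growing argument goes back to [15], the use of a minimum hitting set to [19], and routing through a grid with congestion two to [7] and [11]. Repairing an optimal solution until it fits a dynamic program is the strategy of [3].

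Section 2 states the problem and the results. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 lists what remains open. The proofs are collected in Appendix A.

## 2 Problem description

An instance of the $\mathcal{CSPTP}$ consists of

- a directed graph $G=(V,A)$ with $n\ge2$ nodes;
- a length $c_{ij}\ge0$ and an integer capacity $u_{ij}\ge1$ for each arc $(i,j)$;
- disjoint node subsets $T_1=\{s\},T_2,\dots,T_N=\{d\}$.

A *tour* is a concatenation $P_1\oplus\dots\oplus P_{N-1}$, where the leg $P_l$ goes from a node of $T_l$ to a node of $T_{l+1}$. It is *feasible* if it traverses each arc $(i,j)$ at most $u_{ij}$ times.

As an example, take $T_l=\{v_l\}$, unit capacities, arcs $(v_l,v_{l+1})$ of length 1, and arcs $(v_l,a)$, $(a,a')$, $(a',v_l)$ of length 0. The best feasible tour has length $N-2$. Routing every leg on a shortest path gives length 0, but traverses $(a,a')$ as many as $N-1$ times. Our aim is length at most $N-2$ with at most two traversals of each arc.

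We work with a more general problem. Let $G$ have node weights $w$, and let $(s_1,d_1),\dots,(s_k,d_k)$ be pairs of nodes.

- A *linkage* is a family of node-disjoint paths, the $i$-th going from $s_i$ to $d_i$.
- A *2-routing* is a family of paths with these ends in which every node lies on at most two paths.
- The weight of a path or subgraph is the sum of the weights of its nodes. The weight of a family of paths is the sum of their weights.

Paths are directed and may consist of one node. Constants hidden in $O(\cdot)$ depend on $k$ or $N$.

**Theorem 1.** *Fix $k$, and let the node weights be integers in $[0,W]$, where $W\ge1$. A deterministic algorithm running in time $2^{O(\log^4(nW))}$ either returns a 2-routing whose weight is at most that of every linkage, or correctly reports that no linkage exists.*

**Corollary 2.** *Fix $N$. Given a feasible $\mathcal{CSPTP}$ instance with integer lengths in $[0,W]$, one can compute in time $2^{O(\log^4(nW))}$ a tour that traverses each arc $(i,j)$ at most $2u_{ij}$ times and is no longer than an optimal feasible tour.*

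**Corollary 3.** *Fix $k$ and $N$, and let $0<\varepsilon\le1$. For arbitrary nonnegative rational weights or lengths, both results hold with $1+\varepsilon$ times the optimum in place of the optimum. The running time is $2^{O(\log^4(n/\varepsilon))}$ times a polynomial in the input size.*

Proof: See Appendix A for all three statements.

With unit capacities, any factor below two would force the tour to be feasible. Feasibility is **NP**-complete for $N=3$: given an instance of two arc-disjoint paths ([10]), add a node $v$ and arcs $(d_1,v)$, $(v,s_2)$, and take the subsets $\{s_1\},\{v\},\{d_2\}$. So the factor two is optimal unless **NP** has quasi-polynomial algorithms. Under the same assumption, Theorem 1 cannot compare its output with the best 2-routing, because the existence of a 2-routing is **NP**-complete for $k\ge5$ ([4]).

## 3 Solution approach

We may assume that all weights are positive. Indeed, a linkage has at most $n$ nodes, so a 2-routing that is no heavier than a linkage under the weights $(n+1)w+1$ is also no heavier under $w$.

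Let $\Delta$ be an absolute constant such that, for every $t$, there is an *expander* on $t$ vertices: a graph of maximum degree at most $\Delta$ in which at least $|I|$ edges leave each vertex set $I$ with $|I|\le t/2$. Put
$$r=8k^2(k^2+2),\qquad \delta=\frac1{10\Delta k^2}.$$
Let $h=h(r)\ge k$ be the constant of Theorem 8 below. Let $t$ be the least integer with
$$3(n+1)^h\exp(-2\delta^2t/5)<1/2 .$$
Thus $t=\Theta(\log n)$.

### 3.1 Regions and splits

Let $\mathcal P$ be a family of $k$ paths. It is used only in the analysis and is unknown to the algorithm.

A *region* is a set $K\subseteq V$. Its *segments* are the maximal subpaths, inside $K$, of the paths of $\mathcal P$. Let $m(K)$ be their number and $\Lambda(K)$ their total weight. The region is *clean* if its segments are node-disjoint. If $m(K)\ge1$, its *potential* is
$$\Phi(K)=m(K)+\gamma\ln\big(|K|\,\Lambda(K)\big),$$
where $\gamma$ is a sufficiently large constant multiple of $\log^2n$.

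A *split* partitions $K$ into two nonempty parts $K_1,K_2$. Suppose that $\chi$ arcs of segments go from $K_1$ to $K_2$. Counting the first nodes of segments in $K_2$, and the last nodes of segments in $K_1$, gives
$$m(K_2)=m(K)+\chi-\#\{\text{segments of }K\text{ starting in }K_1\},\qquad m(K_1)\le m(K)+\chi. \tag{1}$$
So only the crossings in one direction need to be counted.

A part $J$ *gains* if it has no segment or $\Phi(J)\le\Phi(K)-1$. A split is *good* if both parts gain. A part gains if $m(J)<m(K)$. By (1), it also gains if, for some $\eta>0$,
$$|J|\Lambda(J)\le(1-\eta)|K|\Lambda(K)\quad\text{and}\quad(\chi+1)/\eta\le\gamma. \tag{2}$$
In every use of (2) we will have $(\chi+1)/\eta=O(\log^2n)$, so one choice of $\gamma$ suffices.

Call a clean region with at least one segment *regular* if $|K|\ge4/\delta$ and every node of its segments weighs less than $\Lambda(K)/(100kt)^2$.

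**Lemma 4.** *If a clean region with a segment and at least two nodes is not regular, then it has a good split that cuts off one node.*

Proof: See Appendix A.

A *budget* is a number $b=2^j/(16t)$, where $j$ is an integer with $0\le j\le\log_2(nW)$. The budget *of* a regular region is the one satisfying
$$16tb\le\Lambda(K)<32tb. \tag{3}$$

Suppose that $q\le k$ paths of $\mathcal P$ meet a clean region $K$. The *entry* and the *exit* of such a path are its first and its last node in $K$. Let $X$ be the set of entries and $X'$ the set of exits. Then $|X|=|X'|=q$.

### 3.2 Candidate splits

The remaining splits come from linear programs that do not involve $\mathcal P$. Each has an arc-flow formulation of polynomial size. For each feasible program we fix an optimal solution and decompose it into polynomially many *support paths*.

#### 3.2.1 The all-pairs program

For each ordered pair $(u,v)\in K^2$, choose a probability distribution on the $u$–$v$ paths of $G[K]$ and a failure symbol $\bot$, which has no nodes. Draw $(u,v)$ uniformly, and then draw $Q$ from its distribution. Define
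$$\mathrm{AP}(K,b)=\min\Big\{\Pr[Q=\bot]+\frac{\mathbb E\,w(Q)}b+h\max_{z\in K}\Pr[z\in Q]\Big\},$$
where the minimum is over all choices of the distributions.

**Lemma 5.** *From $K$ and $b$ one can compute in polynomial time at most $2n$ splits with the following property. If $K$ is regular, $b$ is its budget, and $\mathrm{AP}(K,b)>\delta$, then one of these splits is good.*

Proof: See Appendix A.

#### 3.2.2 The entry and exit programs

Let $X\subseteq K$ with $|X|\le k$. Consider fractional flows on paths of $G[K]$ such that

- each node of $X$ sends one unit;
- each node carries at most one unit, including flow that starts or ends there;
- at most $2k/|K|$ units end at each node.

Let $\mathrm{EN}(K,X)$ be the least weight of such a flow, or $+\infty$ if there is none. Define $\mathrm{EX}(K,X')$ in the same way, with all arcs reversed.

**Lemma 6.** *From $K$ and $X$ one can compute in polynomial time at most $n$ splits with the following property. If $K$ is regular, with budget $b$ and entry set $X$, and $\mathrm{EN}(K,X)>b$, then one of these splits is good. The same holds for the exit set and $\mathrm{EX}$.*

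Proof: See Appendix A.

The *candidate splits* of $K$ are those that cut off one node, together with those of Lemmas 5 and 6 for all budgets and all sets $X,X'$ of at most $k$ nodes.

### 3.3 Rerouting inside a region

When all three programs have small value, a few of their support paths form a light and highly connected subgraph. A *sample graph* of $K$ is a union of at most $(\Delta+4)t$ support paths of $\mathrm{AP}(K,b)$, $\mathrm{EN}(K,X)$ and $\mathrm{EX}(K,X')$, for some $b,X,X'$.

**Lemma 7.** *Let $1\le|X|=|X'|=q\le k$. Suppose that $\mathrm{AP}(K,b)\le\delta$, $\mathrm{EN}(K,X)\le b$ and $\mathrm{EX}(K,X')\le b$. Then there are a sample graph $D$ with $w(D)\le8tb$ and nodes $v_1,\dots,v_t\in K$, not necessarily distinct, such that:*

*i. for every node set $Y$ with $|Y|\le h$, some strong component $M(Y)$ of $D-Y$ contains $v_i$ for more than $t/2$ indices $i$;*

*ii. if $|Y|<q$, then $D-Y$ has a path from $X$ to $M(Y)$ and a path from $M(Y)$ to $X'$.*

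Proof: See Appendix A.

A node set $Z$ is *well-linked* if, for all $Z_1,Z_2\subseteq Z$ of equal size, there are $|Z_1|$ disjoint paths from $Z_1$ to $Z_2$ that avoid the rest of $Z$. It suffices to check disjoint sets $Z_1,Z_2$.

A *cylindrical wall of order $r$* consists of disjoint directed cycles $C_1,\dots,C_r$ and disjoint directed paths $L_1,\dots,L_{2r}$, called *spokes*. Each intersection $C_i\cap L_j$ is a path. On each cycle, the intersections occur in the cyclic order $j=1,\dots,2r$. Odd spokes meet the cycles in the order $C_1,\dots,C_r$, and even spokes meet them in the opposite order.

We use the directed grid theorem in the form that ties the wall to a given well-linked set.

**Theorem 8** (Kawarabayashi and Kreutzer [13]; for this form see also [11], [14]). *For every $r$ there is an integer $h(r)$ with the following property. Given a directed graph and a well-linked set $Z$ of $h(r)$ nodes, one can find, in polynomial time for fixed $r$, a cylindrical wall of order $r$ that admits $r$ disjoint paths from $Z$ to distinct cycles of the wall, and $r$ disjoint paths from distinct cycles of the wall to $Z$.*

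**Lemma 9.** *There is a polynomial-time procedure that takes a directed graph $D$ and $q\le k$ pairs, with origin set $X$ and destination set $X'$, and either returns a 2-routing of these pairs or fails. It does not fail if $|X|=|X'|=q$ and properties i and ii hold for some $v_1,\dots,v_t$.*

Proof: See Appendix A.

### 3.4 Dynamic programming algorithm

Let
$$R=\lceil k+\gamma\ln(n^2W)\rceil=O\big(\log^2n\,\log(nW)\big).$$
The table of a region $K$ stores families of at most $R$ walks in $G[K]$ that together visit each node at most twice. The weight of a walk counts every visit. The table is indexed by the multiset of end pairs of the walks. To *offer* a family means to store it, unless a family with the same index and no greater weight is already stored.

```
 1: function TABLE(K, depth)
 2:     offer the empty family
 3:     if K = {v} then offer the path (v) and return the table
 4:     for all sample graphs D of K and all lists of at most k pairs do
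 5:         if Lemma 9 returns a 2-routing then offer each of its subfamilies
 6:     if depth < R then
 7:         for all candidate splits (K1, K2) of K do
 8:             for all F1 in TABLE(K1, depth+1), F2 in TABLE(K2, depth+1) do
 9:                 offer every family of at most R walks obtained by joining
                    the walks of F1 and F2 along arcs between K1 and K2
10:     return the table
```

Figure 1: The dynamic program.

The algorithm calls TABLE$(V,0)$ and looks up the pairs $(s_i,d_i)$. If it finds a family, it shortens the walks to paths and returns them. Otherwise it reports that no linkage exists.

## 4 Correctness and computational complexity

A *decomposition tree* is a binary tree of regions with root $V$, in which the children of each inner region form a candidate split of it.

**Theorem 10.** *For every linkage there are a 2-routing $\mathcal Q$ of no greater weight and a decomposition tree of depth at most $R$ with the following properties. Every region of the tree has at most $R$ segments of $\mathcal Q$. The segments in each leaf form a family that is offered for that leaf in line 2, 3 or 5 of Figure 1.*

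Proof: See Appendix A.

Theorem 10 yields the correctness of the algorithm. For the running time, observe that a region has $(nW)^{O(1)}$ candidate splits, so there are $(nW)^{O(R)}$ calls. A table has $n^{O(R)}$ entries, and two entries can be joined in $R^{O(R)}$ ways. A region has $(nW)^{O(1)}n^{O(t)}$ sample graphs. The total time is therefore
$$(nW)^{O(R)}=2^{O(\log^4(nW))}.$$

## 5 Conclusions and future work

For a fixed number of subsets and polynomially bounded integer lengths, the optimal length of the $\mathcal{CSPTP}$ can be matched in quasi-polynomial time once the capacities are doubled. No assumption on the structure of the graph is needed.

The result is theoretical: its constants come from the directed grid theorem, and no experiments were run. We have not obtained polynomial time, which is known when lengths are ignored ([11]). For lengths of exponential size, our quasi-polynomial bound covers only the $(1+\varepsilon)$ guarantee. Removing these two limitations is the natural next step.

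## Appendix A

In the proofs of Lemmas 4–7 we write $\nu=|K|$ and $\Lambda=\Lambda(K)$. A *segment node* is a node of a segment of $K$.

**Proof of Lemma 4.** Cutting off one node $v$ of a clean region gives $\chi\le1$. The part $\{v\}$ has at most $\nu/2$ nodes. If $\nu<4/\delta$, the other part has at most $(1-\delta/4)\nu$ nodes, for any $v$. Otherwise, let $v$ be a segment node of weight at least $\Lambda/(100kt)^2$. The other part then loses at least this much weight. In each case, (2) applies to both parts. ∎

**Proof of Lemma 5.** By linear programming duality, one can compute $y\ge0$ with $y(K)=1$ such that, for the node lengths $\ell=w/b+hy$,
$$\mathrm{AP}(K,b)=\frac1{\nu^2}\sum_{u,v\in K}\min\Big\{1,\ \min_{Q}\ell(Q)\Big\}, \tag{4}$$
where $Q$ ranges over the $u$–$v$ paths of $G[K]$.

Give each arc $(u,v)$ of $G[K]$ the length $\ell(u)+\ell(v)$, and measure distances with these arc lengths. For $u\ne v$, the distance from $u$ to $v$ is at least $\min_Q\ell(Q)$. By (3), the arcs of the segments have total length at most $2(32t+h)$.

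Put $\lambda=\lfloor\log_2n\rfloor+1$ and $\rho=\delta/(4\lambda)$. For $U\subseteq K$, let $U^+$ be the set of nodes at distance at most $\rho$ from $U$. Call $v$ *narrow* if at most $\nu/2$ nodes are at distance at most $\lambda\rho$ from $v$.

Start with $U=\emptyset$. While $|U|<\delta\nu/16$ and there is a narrow node $v\notin U^+$, do the following. Let $B_j$ be the set of nodes outside $U^+$ at distance at most $j\rho$ from $v$. Since $v\in B_0$ and $2^\lambda>n$, some $j<\lambda$ has $|B_{j+1}|\le2|B_j|$. Add $B_j$ to $U$. The new nodes of $U^+$ lie in $B_{j+1}$, so the inequality $|U^+|\le2|U|$ is maintained.

The process has two possible outcomes:

- (a) $|U|\ge\delta\nu/16$ and $|U^+|\le\delta\nu/8+\nu/2\le3\nu/4$;
- (b) all narrow nodes lie in $U^+$, and there are fewer than $\delta\nu/8$ of them.

Run the process also in the reversed graph, and suppose that both runs end in (b). Then, for all but a $\delta/4$ fraction of the pairs $(u,v)$, more than half of the nodes are within distance $\lambda\rho$ from $u$, and more than half are within distance $\lambda\rho$ to $v$. For these pairs the distance is at most $\delta/2$. The pairs with $u=v$ form a fraction $1/\nu\le\delta/4$. So (4) is at most $\delta$, contrary to the hypothesis.

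By symmetry, assume that the first run ends in (a). Output the splits whose first part is $\{v:\operatorname{dist}(U,v)\le\theta\}$, for $0\le\theta<\rho$. Both parts have at least $\delta\nu/16$ nodes. An arc leaves the first part for a set of values $\theta$ of measure at most its length. Hence some $\theta$ gives
$$\chi\le2(32t+h)/\rho=O(\log^2n).$$
Both parts gain by (2), with $\eta=\delta/16$. ∎

**Proof of Lemma 6.** The dual of the entry program has prices $y,z\ge0$ for the two kinds of capacity constraints. Let $\alpha(v)$ be the minimum of $w(Q)+y(Q)+z(\text{last node of }Q)$ over the paths $Q$ of $G[K]$ that start at $v$. The dual value is
$$\sum_{x\in X}\alpha(x)-y(K)-\frac{2k}{\nu}z(K).$$
Compute optimal prices or, if the program is infeasible, prices of value greater than $nW$. Under the hypothesis, the value exceeds $b$.

Put $\beta=\alpha-w-y$. Then $0\le\beta\le z$, and $\beta(u)\le\alpha(v)$ for every arc $(u,v)$ of $G[K]$. For $\theta\ge0$ define
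$$H_\theta=\{v:\theta<\beta(v)\},$$
$$S^y_\theta=\{v:\beta(v)\le\theta<\beta(v)+y(v)\},\qquad S^w_\theta=\{v:\beta(v)+y(v)\le\theta<\alpha(v)\},$$
and let $S_\theta=S^y_\theta\cup S^w_\theta$. Every arc of $G[K]$ that leaves $H_\theta$ enters $S_\theta$. We output those partitions $(H_\theta,K\setminus H_\theta)$ that have two nonempty parts.

Consider the function
$$g(\theta)=|X\cap(H_\theta\cup S_\theta)|-|S^y_\theta|-\frac{2k}\nu|H_\theta|.$$
Its integral over $\theta\ge0$ is at least the dual value, and $g\le k$. Hence $\Theta=\{\theta:g(\theta)>0\}$ has measure greater than $b/k$. For $\theta\in\Theta$ we have $|H_\theta|<\nu/2$ and $|S^y_\theta|<k$.

Let $\sigma(\theta)$ be the number of segment nodes in $S^w_\theta$. Then $\int\sigma=\Lambda$. A node is entered by at most one segment arc, and a node of $X$ by none. So the number of segment arcs leaving $H_\theta$ satisfies
$$\chi\le|S^y_\theta|+\sigma(\theta)-|X\cap S_\theta|.$$
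Each node of $X$ starts a segment. Therefore (1) gives, for $\theta\in\Theta$,
$$\chi\le k+\sigma(\theta),\qquad m(K\setminus H_\theta)\le m(K)-1+\sigma(\theta). \tag{5}$$

*Case 1: $\sigma(\theta)=0$ for some $\theta\in\Theta$.* By (5), the part $K\setminus H_\theta$ has fewer segments than $K$. So it gains, and $H_\theta$ is nonempty. The part $H_\theta$ gains by (2), with $\eta=1/2$.

*Case 2: $\sigma\ge1$ on $\Theta$.* Let $\theta^*$ divide $\Theta$ into halves of equal measure. By (3), each half has measure greater than $\Lambda/(64kt)$. Hence some $\theta\in\Theta$ with $\theta\le\theta^*$ has $\sigma(\theta)\le64kt$.

The segment nodes with $\alpha>\theta$ lie in $H_\theta\cup S_\theta$. They weigh at least $\int_{\theta^*}^\infty\sigma\ge\Lambda/(64kt)$ in total. At most $65kt$ of them lie in $S_\theta$, and by regularity those weigh less than $\Lambda/(128kt)$ in total. Thus $\Lambda(H_\theta)\ge\Lambda/(128kt)$.

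Since $\chi\le65kt$, condition (2) holds for $K\setminus H_\theta$ with $\eta=1/(128kt)$, and for $H_\theta$ with $\eta=1/2$.

The statement for exits follows by reversing all arcs. ∎

**Proof of Lemma 7.** Choose $v_1,\dots,v_t$ independently and uniformly from $K$. Using independent randomness, draw the following paths.

- For each edge $ij$ of an expander on $\{1,\dots,t\}$, draw from the all-pairs solution for $(v_i,v_j)$ and for $(v_j,v_i)$.
- For each $i$, draw a path of the entry flow, with probability equal to its flow value divided by $q$. If it ends at $x_i$, draw from the all-pairs solution for $(x_i,v_i)$.
- For each $i$, do the same for the exit flow, in the opposite direction.

Let $D$ be the union of the paths drawn. It is a sample graph.

Each node equals $x_i$ with probability at most $2k/\nu$. So the distribution of $(x_i,v_i)$ is at most $2k$ times the uniform one, and
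$$\mathbb E\,w(D)\le\Delta t\,\delta b+2t(b+2k\delta b)\le4tb.$$
Hence $w(D)\le8tb$ with probability at least $1/2$.

Fix $Y$ with $|Y|\le h$. Call a draw *bad* if it is $\bot$ or meets $Y$. For a uniform pair, the all-pairs draw is bad with probability at most $\mathrm{AP}(K,b)\le\delta$.

Let $B$ count the bad draws on expander edges, so that $\mathbb EB\le\Delta\delta t$. Changing one $v_i$ changes $B$ by at most $2\Delta$. Changing the randomness of one draw changes it by at most 1. By the bounded differences inequality ([17]),
$$B\le2\Delta\delta t<t/(4k)$$
except with probability at most $\exp(-2\delta^2t/5)$.

Assume this bound, and delete from the expander the edges that have a bad draw. If all components had at most $t/2$ vertices, some union of components would have between $t/4$ and $t/2$ vertices, contradicting the expansion. So one component has more than $t/2$ vertices. By expansion again, it misses at most $B$ vertices. The corresponding nodes $v_i$ lie in one strong component $M(Y)$ of $D-Y$. This gives property i for $Y$.

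Now let $|Y|<q$. A drawn entry path avoids $Y$ with probability at least $1-|Y|/q\ge1/k$. Its continuation is bad with probability at most $2k\delta\le1/(2k)$. So, independently for each $i$, the draws give a walk from $X$ to $v_i$ avoiding $Y$ with probability at least $1/(2k)$.

By the same inequality, this happens for at least $t/(4k)$ indices, except with probability at most $\exp(-t/(8k^2))\le\exp(-2\delta^2t/5)$. Since $B<t/(4k)$, one of these indices has $v_i\in M(Y)$. The exits are symmetric. This gives property ii for $Y$.

There are at most $(n+1)^h$ sets $Y$. By the choice of $t$, all the exceptional events together have probability less than $1/2$. ∎

**Proof of Lemma 9.** Assume properties i and ii.

*Step 1: a wall in the right place.* Let $\mathcal M$ be the family of strongly connected subgraphs of $D$ that contain $v_i$ for more than $t/2$ indices. Any two members intersect. Let $Z^*$ be a smallest node set meeting all members. By property i, $|Z^*|>h$. By minimality,

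(∗) if $Z_1\subseteq Z^*$ and $|Y|<|Z_1|$, then some member of $\mathcal M$ avoids $(Z^*\setminus Z_1)\cup Y$, and hence meets $Z_1$.

Let $Z_1,Z_2\subseteq Z^*$ have equal size, and let $|Y|<|Z_1|$. The two members given by (∗) intersect. Their union contains a path from $Z_1$ to $Z_2$ that avoids $Y$ and the rest of $Z^*$. By Menger's theorem, $Z^*$ is well-linked. Statement (∗) also shows that, for $|Y|\le h$, at most $|Y|$ nodes of $Z^*$ lie outside $M(Y)$.

Apply Theorem 8 to a subset $Z\subseteq Z^*$ of size $h$, and let $|Y|<k$. Consider the $r$ disjoint paths from $Z$ to distinct cycles. Fewer than $k$ meet $Y$, fewer than $k$ start outside $M(Y)$, and fewer than $k$ end on a cycle that meets $Y$. Since $r\ge3k$, some cycle of the wall that avoids $Y$ is reachable from $M(Y)$ in $D-Y$. Likewise, some such cycle reaches $M(Y)$.

*Step 2: bags.* Let $p=8k^2$. Divide the spokes into $p$ *sectors* of $2k^2+4$ consecutive spokes, each starting with an odd spoke. Choose $p$ disjoint groups of $k$ consecutive cycles among $C_2,\dots,C_{r-1}$.

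The $a$-th *ring* consists of the $a$-th group of cycles, together with the pieces of the first $2k^2$ spokes of sector $a$ that run between these cycles.

The $a$-th *ear* is a walk on the next three spokes of sector $a$. It starts on the first cycle of the ring and follows the first of these spokes to $C_r$. It follows $C_r$ to the second spoke, and that spoke to $C_1$. It then follows $C_1$ to the third spoke, and that spoke back to the starting cycle.

The *bag* $B_a$ is the union of the $a$-th ring and ear. It is strongly connected and meets every cycle of the wall. The rings are pairwise disjoint, and so are the ears. Hence each node lies in at most two bags.

By Step 1, if $|Y|<k$, every bag that avoids $Y$ lies in $M(Y)$. With property ii, this gives

(∗∗) if $|Y|<q$, then in $D-Y$ every bag that avoids $Y$ is reachable from $X$ and reaches $X'$.

*Step 3: an untouched bag.* Give each node capacity $2k-1$. Add one sink of capacity 1 for each bag, reachable from every node of that bag. Consider a cut between $X$ and the sinks.

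If the cut contains at least $q$ nodes of $D$, its capacity is at least $q(2k-1)$. Otherwise, by (∗∗), it contains at least $p-2k\ge q(2k-1)$ sinks. So there are $q(2k-1)$ *inward paths* from $X$, each ending in its own assigned bag, with every node on at most $2k-1$ of them.

While some inward path has a non-final node in an unassigned bag, truncate the path there and reassign it. At the end, every bag met by these paths contains one of their final nodes. So they meet at most $2q(2k-1)<4k^2$ bags.

If $|Y|<q$, at least $2k-1$ inward paths avoid $Y$, while $Y$ meets at most $2k-2$ bags. Hence some inward path avoids $Y$ and is assigned to a bag that avoids $Y$.

Construct *outward paths* to $X'$ symmetrically. Since $p=8k^2$, some bag $B_a$ meets no inward or outward path.

*Step 4: routing.* On each of the first $q$ cycles of ring $a$, take the subpath from its first node on the first spoke of sector $a$ to its last node on the $2k^2$-th spoke of that sector. Call these subpaths *rows*. Let $\Pi$ consist of the rows and the spoke pieces between them. Then $\Pi\subseteq B_a$, and $\Pi$ meets no other bag.

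Let $F_j$ be the rest of the cycle that contains row $j$. It is a path that avoids $\Pi$ and meets the ear of every other bag.

Let $|Y|<q$. Some $F_j$ avoids $Y$. Step 3 gives a path in $D-\Pi-Y$ from $X$ to a bag other than $B_a$ that avoids $Y$. Through that bag we reach $F_j$, and then its last node. By Menger's theorem, $D-\Pi$ has $q$ disjoint paths from $X$ to the last nodes of $F_1,\dots,F_q$. Symmetrically, it has $q$ disjoint paths from their first nodes to $X'$.

Join these two families through $\Pi$. Any permutation of the rows can be realized there, as follows. To exchange the paths on rows $j$ and $j+1$, the first path takes an odd spoke to row $j+1$, and the second takes the following even spoke to row $j$. All other paths stay on their rows, so only these two paths share nodes during the exchange. There are $k^2$ pairs of spokes, which is enough to sort $q$ paths by adjacent exchanges.

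Choose the permutation that gives the required pairs. A node of $\Pi$ is used at most twice. A node outside $\Pi$ is used at most once by each of the two families. Shortening the walks to paths gives a 2-routing.

The procedure tries every well-linked set $Z$ of $h$ nodes and every index $a$. Apart from Theorem 8, it needs only maximum flow computations. ∎

**Proof of Theorem 10.** Start with $\mathcal P$ equal to the given linkage, and with the tree whose only region is $V$. Some leaves will be declared *finished*. We maintain the following invariants.

1. $\mathcal P$ is a 2-routing that is no heavier than the given linkage.
2. Every region of the tree has at most $R$ segments.
3. Every unfinished leaf is clean. If it has a segment and depth $j$, its potential is at most $R-j$.
4. The segments of every finished leaf form a family offered in line 2, 3 or 5.

Take an unfinished leaf $K$. If it has no segment or only one node, declare it finished.

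Otherwise, if $K$ has a good candidate split, add the two parts as its children. The invariants are preserved, because $1\le m(J)\le\Phi(J)$ for every region $J$ with a segment. For the same reason, the depth never exceeds $R$.

In the remaining case, $K$ is regular by Lemma 4. Let $b$ be its budget, and let $X,X'$ be its entry and exit sets. By Lemmas 5 and 6, the hypotheses of Lemma 7 hold. Lemma 9 then gives a 2-routing, inside a sample graph $D$ of $K$, that joins each entry to the exit of the same path. By (3), its weight is at most
$$2w(D)\le16tb\le\Lambda(K).$$

In each path that meets $K$, replace the whole portion from its entry to its exit by the new path. Declare $K$ finished. The removed portions contain all former segments of $K$, so the weight does not increase. The retained portions avoid $K$ and the new ones lie in $K$, so $\mathcal P$ is still a 2-routing.

Every other region $J$ of the tree either contains $K$ or is disjoint from it.

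- If $J\supseteq K$, each replaced portion begins and ends in $J$, and its replacement lies in $J$. So $m(J)$ does not increase.
- If $J\cap K=\emptyset$, each segment of $J$ is either kept entirely or deleted entirely. So neither $m(J)$ nor $\Lambda(J)$ increases. A clean region stays clean, and a finished leaf keeps a subfamily of its segments, which is also offered.

Thus the invariants are preserved. Since the depth is bounded, the process ends with all leaves finished. Let $\mathcal Q$ be the final $\mathcal P$. ∎

**Proof of Theorem 1.** The two parts of a split are disjoint. Hence every stored family visits each node at most twice, and any output is a 2-routing.

Suppose that a linkage exists, and apply Theorem 10 to one of minimum weight. We claim that, for every region $K$ of the tree, the table computed for $K$ at its depth holds a family with the same end pairs as the segments of $\mathcal Q$ in $K$, and with no greater weight.

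For leaves, this is part of Theorem 10. The segments of an inner region are obtained by joining the segments of its two children along arcs between the children. By induction, the tables of the children hold families with the same end pairs and no greater weight. Line 9 joins these families along the same arcs, producing at most $R$ walks. This proves the claim.

At the root, the claim gives the required 2-routing. The running time was bounded in Section 4. ∎

**Proof of Corollary 2.** The legs of an optimal feasible tour may be taken to be paths. So capacities greater than $N-1$ can be lowered to $N-1$. Try all of the at most $n^N$ choices of nodes $v_l\in T_l$.

For each choice, build a node-weighted graph as follows.

- Create $u_{ij}$ copies of each arc $(i,j)$. Each copy is a node of weight $c_{ij}$.
- Join each copy of an arc $(i,j)$ to each copy of an arc leaving $j$.
- For $l=1,\dots,N-1$, add nodes $s_l$ and $d_l$ of weight zero. Join $s_l$ to the copies of the arcs leaving $v_l$, and join the copies of the arcs entering $v_{l+1}$ to $d_l$.

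For the right choice, an optimal feasible tour gives a linkage of the same weight. For any choice, a 2-routing gives a tour of the same length that traverses each arc $(i,j)$ at most $2u_{ij}$ times. Apply Theorem 1 with $k=N-1$ to every choice, and return the shortest tour found. ∎

**Proof of Corollary 3.** By the preceding construction, it suffices to treat node weights. Guess the largest weight $\mu$ of a node in an optimal linkage $\mathcal P$, and delete all heavier nodes. If $\mu=0$, apply Theorem 1 directly.

Otherwise, apply it with the weights $w'(v)=\lceil n\,w(v)/(\varepsilon\mu)\rceil\le\lceil n/\varepsilon\rceil$. The output $\mathcal Q$ satisfies
$$w(\mathcal Q)\le\frac{\varepsilon\mu}{n}\,w'(\mathcal Q)\le\frac{\varepsilon\mu}{n}\,w'(\mathcal P)\le w(\mathcal P)+\varepsilon\mu\le(1+\varepsilon)\,w(\mathcal P).$$
Return the lightest output over the at most $n$ guesses. ∎
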